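\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Evidence Maximization Calibrates a Gaussian Process Posterior\\
for the Location of a Small Regression Break}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when a Gaussian process credible interval for a change point is a confidence interval. The setting is regression with $N$ i.i.d.\ covariates, sub-Gaussian noise of known variance, and one vanishing but detectable break away from the ends of the sample. The average regression function and the break receive independent Gaussian priors, with effective dimensions at least slightly below $\sqrt N$. The first prior must approximate the average function within $N^{-1/4}$.

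For a fixed kernel, the posterior distribution function at the true location tends in law to $\mathrm{Beta}(\lambda,\lambda)$ whenever an explicit ratio tends to $\lambda\in(0,\infty)$. The ratio equals one exactly when the population evidence is stationary in the amplitude of the kernel. Tuning the amplitude by evidence, over a fine and sufficiently wide grid, therefore gives asymptotically exact coverage. The kernel may be misspecified, and the break may be too small to estimate.

For uniform design on a torus and Sobolev smoothness above half the dimension, one family of Mat\'ern kernels gives intervals with uniform asymptotic coverage and minimax order of length. This holds for polynomially small breaks that exceed the detection boundary by an arbitrarily small power of $N$, without knowledge of the smoothness and without self-similarity.
\end{abstract}

\section{Introduction}

Once a break has been detected in a regression relationship, one wants to know when it happened and how reliable that date is. Gaussian process (GP) models answer both questions at once: the unknown functions can be integrated out, which leaves a posterior distribution for the date \cite{Garnett,Saatci}. Avanesov \cite{Avanesov} built a frequentist procedure from the same marginal likelihoods. In practice he selects the kernel by evidence maximization \cite{RW}, a step that his theory does not cover. His sensitivity theorem requires the break to exceed the error of GP regression, and his localization bound is the width of the detecting window. We show that, for a suitably parametrized prior, evidence maximization is what makes the posterior of the date correct in the frequentist sense. It does so even for breaks far smaller than the regression error.

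When the laws on both sides of a small break are known, the local likelihood tends to $\exp(\mathbb B(u)-|u|/2)$, where $\mathbb B$ is a two-sided Brownian motion \cite{IH}. Credible sets are then confidence sets; see \cite{Siegmund}. Parametric nuisance is treated in \cite{Bai,GGS,Shimizu}, and a different irregular semiparametric posterior in \cite{KK}. Frequentist sets for nonparametric change points are constructed in \cite{Dumbgen,HR}. The closest work on weak breaks is that of Wang and Shao \cite{WS}. They obtain a Brownian limit for a $U$-statistic estimator of a change in a high-dimensional mean, in a regime where the change itself cannot be estimated. These papers do not study the coverage of a GP posterior for the date.

Results for other targets give little reason to expect correct coverage. Credible sets for a regression function can fail \cite{Cox}. When they are tuned by evidence, their validity needs conditions of self-similarity type \cite{SVZ}, and adaptive priors can bias even linear functionals \cite{CR}. The date of a break turns out to behave differently. Under the assumptions of Section~\ref{sec:ass}, summarized in the abstract, our contributions are:
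\begin{itemize}
\item a limit theorem for the posterior of the date that does not require consistent estimation of the break, with an explicit formula for coverage (Theorem~\ref{thm:fixed});
\item asymptotically exact coverage when the amplitude is selected or averaged by evidence, whatever the shape of the kernels (Theorem~\ref{thm:tuned});
\item for uniform design on a torus, one procedure that has uniform coverage and minimax order of length over a scale of Sobolev classes (Theorems~\ref{thm:matern} and~\ref{thm:lower}).
\end{itemize}

Formally, let $X_1,\dots,X_N$ be i.i.d.\ with an unknown law $P$ whose support is a compact metric space. We observe
\begin{equation}
y_i=f_1(X_i)+\eps_i\quad(i\le\tau),\qquad y_i=f_2(X_i)+\eps_i\quad(i>\tau).
\end{equation}
The errors are i.i.d., independent of the covariates, centered, of unit variance and sub-Gaussian. Their law is otherwise unknown. The break is $g=f_2-f_1$, and its size is $\gamma=\|g\|_2$, the norm in $L_2(P)$.

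The mechanism is an identity. Near $\tau$ the log posterior is approximately a random walk. In suitable units its drift is $-S/2$ and its variance is $V$, and correct coverage requires $S=V$ in the limit. We will see that $(S-V)/2$ is also the derivative of the population evidence with respect to the log amplitude of the kernel. A single first-order condition therefore calibrates the posterior, even if the fitted prior describes $g$ poorly in other respects.

Section~\ref{sec:approach} defines the procedure, Section~\ref{sec:theory} states the results, and Section~\ref{sec:example} works out an example. The proofs are in the appendices.

\section{The approach}\label{sec:approach}

Fix $a\in(0,1/2)$, and let $\T$ be the set of integers in $[aN,(1-a)N]$. For $t\in\T$ define the CUSUM contrast
\[
c_i(t)=\frac{1\{i>t\}-(N-t)/N}{\sqrt{n_t}},\qquad n_t=\frac{t(N-t)}{N}.
\]
It satisfies $\sum_ic_i(t)=0$ and $\sum_ic_i(t)^2=1$. With $n=n_\tau$, the model reads
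\[
y_i=f(X_i)+c_i(\tau)b(X_i)+\eps_i,\qquad f=\frac{\tau f_1+(N-\tau)f_2}{N},\qquad b=\sqrt n\,g .
\]
We give $f$ the prior $\mathcal{GP}(0,k_0)$ and $b$ the independent prior $\mathcal{GP}(0,k)$, where $k$ belongs to a finite dictionary $\K$. All kernels are continuous and positive semidefinite. The working law of the noise is standard normal. Hence the evidence $p(y\mid t,k)$ is the centered normal density with covariance matrix
\[
\big(1\{i=j\}+k_0(X_i,X_j)+c_i(t)c_j(t)k(X_i,X_j)\big)_{i,j\le N}.
\]
Put $m(k)=\sum_{t\in\T}p(y\mid t,k)$, and let $\hat k$ maximize $m$ over $\K$. Throughout, $\Pi$ denotes either of the two posteriors
\begin{equation}\label{eq:post}
\Pi(t)\propto p(y\mid t,\hat k)\qquad\text{or}\qquad \Pi(t)\propto\sum_{k\in\K}p(y\mid t,k).
\end{equation}
The first is empirical Bayes and the second is hierarchical Bayes. All results hold for both. For fixed $\alpha\in(0,1)$, the credible interval $C_\alpha$ is the closed interval between the $\alpha/2$ and $1-\alpha/2$ quantiles of $\Pi$.

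We use the sequence
\[
\eta=\exp(-\sqrt{\log N}),
\]
which decays faster than every power of $1/\log N$ and more slowly than every power of $1/N$. A break is declared when the log Bayes factor against the model with $k=0$ exceeds $\eta^{-1/2}$. This Bayes factor uses uniform priors on $\T$ and $\K$.

\begin{remark}
For $t=N/2$ and $k=Nk_0$, the prior makes $f_1$ and $f_2$ independent and identically distributed. This is the two-segment model that \cite{Avanesov} uses in a symmetric window. We keep the independence of the average and the difference at every $t$, and let the difference have its own amplitude. We make no claim about models in which $f_1$ and $f_2$ are independent at every $t$.
\end{remark}

\begin{remark}\label{rem:sigma}
The results persist if the responses are divided by any estimate $\hat\sigma$ of the noise level such that $\hat\sigma=1+O_{\Prob}(N^{-1/2})$. This is verified at the end of Appendix~\ref{app:approx}.
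\end{remark}

\section{Theoretical results}\label{sec:theory}

Section~\ref{sec:valid} concerns coverage for general kernels and designs. Section~\ref{sec:sens} concerns Sobolev classes and optimality. Limits are taken as $N\to\infty$. The constant $a$ and the sub-Gaussian constant are fixed, and $\tau/N$ stays in a compact subset of $(a,1-a)$. The design law, the noise law, the functions and the kernels may all depend on $N$.

\subsection{Assumptions and definitions}\label{sec:ass}

We write $\|\cdot\|_F$ for the Hilbert--Schmidt norm. Let $k=\sum_j\mu_j\psi_j\otimes\psi_j$ be the Mercer expansion in $L_2(P)$, and put $w_j=\mu_j/(1+\mu_j)$. As in \cite{YBP}, we work with the equivalent kernel $w_k=\sum_jw_j\psi_j\otimes\psi_j$. Its integral operator is $W_k$, and the effective dimension of $k$ is $d(k)=\sup_xw_k(x,x)$.

\begin{definition}
With $b_j=\ip{b}{\psi_j}$, set
\begin{gather*}
S(k)=\sum_jw_jb_j^2,\qquad V(k)=\sum_jw_j^2(1+b_j^2),\qquad A(k)=S(k)+\|W_k\|_F^2,\\
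\Ev(k)=\tfrac12S(k)-\tfrac12\sum_j\big(\log(1+\mu_j)-w_j\big).
\end{gather*}
We call $\Ev(k)$ the population evidence. A kernel $k\in\K$ is a \emph{contender} if
\[
\Ev(k')-\Ev(k)\le\big(A(k)+A(k')\big)/\log^2N\quad\text{for all }k'\in\K .
\]
\end{definition}

Note that $\max(S,V)\le A\le S+V$ and $\Ev\le S/2-\|W_k\|_F^2/4$. The derivative of $w_j$ in the log amplitude is $w_j(1-w_j)$. This gives the identity announced above:
\begin{equation}\label{eq:identity}
\frac{d}{du}\Ev(e^uk)\Big|_{u=0}=\frac{S(k)-V(k)}2 .
\end{equation}

\begin{assumption}\label{as:dim}
The size of $\K$ is at most a fixed power of $\log N$, and $d(k)\le\eta\sqrt N$ for every $k\in\K\cup\{Nk_0\}$.
\end{assumption}

\begin{assumption}\label{as:small}
The approximation error $r=f-W_{Nk_0}f$ satisfies $\|r\|_2\le N^{-1/4}$. Moreover, $\|r\|_\infty$, $\|g\|_\infty$ and $\max_{k\in\K}\|W_kg\|_\infty$ are at most $\eta$.
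\end{assumption}

The error $r$ may be much larger than the break. The next assumption says that some kernel sees the break. Put $\Theta=(N\gamma^4+1/\eta)/\log N$.

\begin{assumption}\label{as:visible}
Some $k_*\in\K$ satisfies $\Ev(k_*)\ge\Theta+A(k_*)/\log N$.
\end{assumption}

\begin{assumption}\label{as:grid}
The dictionary is a union of progressions $\{k,e^\beta k,\dots,e^{l\beta}k\}$ with $\beta=1/\log N$. The first kernel of each progression has all eigenvalues at most $1/N$. Uniformly over the last kernels that are contenders, $S\le(1+o(1))V$.
\end{assumption}

By \eqref{eq:identity}, the last clause says that the grid is not cut off at a competitive kernel whose evidence is still rising appreciably.

\subsection{Validity of the posterior}\label{sec:valid}

For $\lambda>0$, let $\nu_\lambda$ be the random probability measure on $\mathbb R$ with density proportional to $\exp(\mathbb B(u)-\lambda|u|/2)$. Convergence in law of random measures refers to the weak topology. We first describe a posterior that is not tuned.

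\begin{theorem}\label{thm:fixed}
Let $\K=\{k\}$, and let Assumptions~\ref{as:dim} and~\ref{as:small} hold. Suppose that $A(k)\ge\Theta$ and $S(k)/V(k)\to\lambda\in(0,\infty)$. Then the posterior of $V(k)(t-\tau)/n$ converges in law to $\nu_\lambda$, and $\Pi(t\le\tau)$ converges in law to $\mathrm{Beta}(\lambda,\lambda)$. Consequently
\[
\Prob\{\tau\in C_\alpha\}\to\Prob\{\alpha/2<\mathrm{Beta}(\lambda,\lambda)<1-\alpha/2\}.
\]
This limit equals $1-\alpha$ if and only if $\lambda=1$.
\end{theorem}

The main result is that tuning enforces $\lambda=1$.

\begin{theorem}\label{thm:tuned}
Let Assumptions~\ref{as:dim}--\ref{as:grid} hold. There is a random contender $\tilde k$ such that the posterior of $V(\tilde k)(t-\tau)/n$ converges in law to $\nu_1$. Moreover, $\Pi(t\le\tau)$ is asymptotically uniform on $[0,1]$, and
\[
\Prob\{\tau\in C_\alpha\}\to1-\alpha,\qquad |C_\alpha|=O_{\Prob}\big(N/\Ev(k_*)\big).
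\]
A break is declared with probability tending to one. If instead $g=0$ and Assumptions~\ref{as:dim} and~\ref{as:small} hold, that probability tends to zero.
\end{theorem}

Thus the posterior has the same limit as when $f_1$ and $f_2$ are known, with the information per observation $\gamma^2$ replaced by $V(\tilde k)/n$. The evidence need not have a unique or well-separated maximum.

Both theorems are proved in Appendix~\ref{app:valid}. We expand the log evidence into a quadratic polynomial in the errors, with a remainder whose increments near $\tau$ are negligible (Appendix~\ref{app:approx}). Locally this polynomial is a random walk. The same data also select the kernel, and a near tie between two kernels could bias the walk. We exclude this by a dichotomy. Two kernels either generate nearly the same walk (Appendix~\ref{app:compare}), or the observations far from $\tau$ already decide between them (Appendix~\ref{app:anti}).

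\subsection{Sensitivity result}\label{sec:sens}

Let $P$ be uniform on the torus $\mathbb R^p/\mathbb Z^p$. Let $H^s(B)$ be the set of real functions whose Fourier coefficients satisfy $\sum_{j\in\mathbb Z^p}(1+|j|^2)^s|\hat f_j|^2\le B^2$. Fix any $\aleph>p/2$, and consider the periodic Mat\'ern kernels
\[
k_{\rho,J}(x,x')=\rho\sum_{j\in\mathbb Z^p}(1+|j|^2/J^2)^{-\aleph}e^{2\pi i\ip{j}{x-x'}} .
\]
Let $\K$ consist of those with $J\in\{1,2,4,\dots\}$, $J^p\le N$, $\rho\in\{e^{l/\log N}/N:l=0,1,\dots\}$ and $d(k_{\rho,J})\le\eta\sqrt N$. Let $Nk_0$ be the largest kernel in $\K$ with $J=1$. None of these choices involves $s$, $B$ or $\gamma$. Define
\[
L(\gamma)=\gamma^{-2}+N^{-1}\gamma^{-4-p/s}.
\]

\begin{theorem}\label{thm:matern}
In this setting, fix $s>p/2$, $B>0$ and $\delta>0$. Uniformly over $f_1,f_2\in H^s(B)$ with
\begin{equation}\label{eq:range}
N^{-2s/(4s+p)+\delta}\le\gamma\le N^{-\delta},
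\end{equation}
and over $\tau/N$ in a compact subset of $(a,1-a)$, a break is declared with probability tending to one, and
\[
\Prob\{\tau\in C_\alpha\}\to1-\alpha,\qquad |C_\alpha|=O_{\Prob}(L(\gamma)).
\]
The probability of a false alarm tends to zero uniformly over $f_1=f_2\in H^s(B)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let the design be uniform on the torus and the noise Gaussian. Fix $s>p/2$, $B>0$ and $\delta>0$, and let $\gamma_N$ lie in the range \eqref{eq:range}. For every $\epsilon>0$ there is $c>0$ such that
\[
\liminf_{N\to\infty}\ \inf_{\hat\tau}\ \sup\ \Prob\{|\hat\tau-\tau|>cL(\gamma_N)\}\ge1-\epsilon .
\]
The supremum is over $\tau\in\T$ and $f_1,f_2\in H^s(B)$ with $\gamma_N\le\gamma\le C\gamma_N$, where $C$ depends only on $a$.
\end{theorem}

Applied to the midpoint of an interval, Theorem~\ref{thm:lower} shows that no uniformly valid interval has a smaller order of length. The rate $N^{-2s/(4s+p)}$ in \eqref{eq:range} is the classical detection boundary \cite{IS}; there $L(\gamma)$ is of order $N$. For small $\delta$, the range includes breaks polynomially smaller than the estimation rate $N^{-s/(2s+p)}$. The proofs are in Appendix~\ref{app:sens}.

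\section{A worked example}\label{sec:example}

On the torus, take $f=0$ and $k_0=0$. Let $k$ be $\rho$ times the projection kernel onto $D\asymp\sqrt N$ Fourier modes. Suppose that $b$ lies in their span and that $\|b\|_2^2=\rho_0D$, with $\rho_0=N^{-1/8}$. The average energy per coefficient tends to zero.

If $\rho/\rho_0$ is fixed, then $d(k)\asymp N^{3/8}$, $A(k)\asymp N^{1/4}$, $N\gamma^4=o(1)$ and $\|g\|_\infty=O(N^{-1/16})$. Theorem~\ref{thm:fixed} applies, with
\[
\frac SV=\frac{\rho_0(1+\rho)}{\rho(1+\rho_0)}\longrightarrow\frac{\rho_0}\rho .
\]
The table evaluates the Beta formula for a nominal $95\%$ interval.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
$\rho/\rho_0$&$1/2$&$1$&$2$&$4$\\\hline
Limiting coverage&$0.996$&$0.950$&$0.798$&$0.569$\\\hline
\end{tabular}
\end{center}
An error of a constant factor in the amplitude thus affects coverage even in the limit. The population evidence is maximal at $\rho=\rho_0$.

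\appendix

\section{Proof of the validity results}\label{app:valid}

We write $\lesssim$ and $\asymp$ for inequalities up to constants. We write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if for some constant $C$, with probability tending to one, $|\xi|\le\zeta\log^CN$ for all values of the indices simultaneously. The indices are dates, kernels and intervals, so there are only polynomially many. The standard results (Q1)--(Q5) are stated in Appendix~\ref{app:quoted}.

We drop $k$ from the notation when it is clear, and put
\[
c_i=c_i(\tau),\quad h=|t-\tau|/N,\quad G=1+N\gamma^4,\quad \bar A=A+G,\quad H=\lceil\sqrt\eta N\rceil .
\]
Let $I_t$ and $I_0$ be the sets of integers in $(t\wedge\tau,t\vee\tau]$ and $(\tau-H,\tau+H]$. Let $\mathcal F$ be generated by the pairs $(X_i,\eps_i)$ with $i\notin I_0$. Define
\begin{align*}
U^\circ(k)&=\Ev(k)+\sum_{i\notin I_0}c_i\eps_iW_kb(X_i)+\sum_{i<j;\ i,j\notin I_0}c_ic_j\eps_i\eps_jw_k(X_i,X_j),\\
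v_k(x)&=n^{-1/2}\Big(W_kb(x)+\sum_{j\notin I_0}c_j\eps_jw_k(x,X_j)\Big),\\
Y_t(k)&=-\operatorname{sign}(t-\tau)\sum_{i\in I_t}\eps_iv_k(X_i)-\frac{S(k)|t-\tau|}{2n},\qquad|t-\tau|\le H .
\end{align*}
Both $U^\circ(k)$ and $v_k$ are $\mathcal F$-measurable. We call $k$ and $k'$ \emph{twins} if
\[
\mathcal D(k,k'):=\|W_k-W_{k'}\|_F^2+\|(W_k-W_{k'})b\|_2^2\le\eta^{1/4}\big(A(k)+A(k')\big).
\]
Finally, $\ell_t(k)$ is $\log p(y\mid t,k)$ minus a term that does not depend on $(t,k)$. That term is fixed in Lemma~\ref{lem:expand}.

\begin{proposition}\label{prop:main}
Let Assumptions~\ref{as:dim} and~\ref{as:small} hold. Let $\K^\circ\subset\K$ be a nonempty deterministic set on which $A\ge\Theta$ and, uniformly, $S/V\to\lambda\in(0,\infty)$. Suppose that $\sum_{k\notin\K^\circ}m(k)\le\eta\sum_km(k)$ with probability tending to one. Let $\tilde k$ be the first maximizer of $U^\circ$ over $\K^\circ$ in a fixed ordering.

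Then the posterior of $V(\tilde k)(t-\tau)/n$ converges in law to $\nu_\lambda$. Also, $\Pi(\tau)\to0$ in probability, and $\Pi(t\le\tau)$ converges in law to $\mathrm{Beta}(\lambda,\lambda)$.
\end{proposition}

\begin{proof}
On $\K^\circ$ we have $S\asymp V\asymp A$, $\bar A\lesssim A\log N$ and
\begin{equation}\label{eq:Arange}
(\eta\log N)^{-1}\le A\le N\eta^2+\eta\sqrt N .
\end{equation}

\emph{Step 1: localization.} By \eqref{eq:rho} and \eqref{eq:global}, $\ell_t-\ell_\tau\le-cAh+O_\prec(1)$ on $\K^\circ$. Hence
\begin{equation}\label{eq:sum}
0\le\log\sum_te^{\ell_t(k)}-\ell_\tau(k)\prec1 .
\end{equation}
Since $A\sqrt\eta$ exceeds every power of $\log N$, the sum of $e^{\ell_t-\ell_\tau}$ over $|t-\tau|>H$ tends to zero in probability, uniformly over $\K^\circ$.

\emph{Step 2: only twins of $\tilde k$ matter.} Apply Lemma~\ref{lem:anti} and a union bound over pairs. With probability tending to one, every $k\in\K^\circ$ that is not a twin of $\tilde k$ satisfies
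\[
U^\circ(\tilde k)-U^\circ(k)\ge\eta^{3/16}\big(A(k)+A(\tilde k)\big)^{1/2}.
\]
By \eqref{eq:Arange}, this gap exceeds every power of $\log N$. It also dominates the errors in \eqref{eq:sum} and in the second part of \eqref{eq:attau}. Thus, with probability tending to one, the twins of $\tilde k$ in $\K^\circ$ carry at least a fraction $1-2\eta$ of $\sum_km(k)$. As $2\eta<1/|\K|$, they include $\hat k$. So either posterior in \eqref{eq:post} is within $2\eta$, in total variation, of a mixture of the posteriors of these twins.

\emph{Step 3: a common local process.} Write $V=V(\tilde k)$ and $u_t=V(t-\tau)/n$. By \eqref{eq:local} and Lemma~\ref{lem:compare}(b), uniformly over those twins $k$ and over $|t-\tau|\le H$,
\begin{equation}\label{eq:common}
\ell_t(k)-\ell_\tau(k)=Y_t(\tilde k)+o_{\Prob}(1)(1+|u_t|).
\end{equation}

\emph{Step 4: the limit.} Condition on $\mathcal F$, on the event of Lemma~\ref{lem:compare}(a). Then $\tilde k$ is fixed. The variables $\eps_iv_{\tilde k}(X_i)$, $i\in I_0$, are i.i.d.\ and centered, with variance $(1+o(1))V/n$ and fourth moment $O(\eta V/n)$. By \eqref{eq:Arange}, $V/n\to0$ and $HV/n\to\infty$. Lyapunov's condition holds, so Donsker's theorem for triangular arrays applies. As a process in $u_t$, $Y_t(\tilde k)$ converges in law to $\mathbb B(u)-\lambda|u|/2$, uniformly on compact sets.

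By (Q3), with conditional probability $1-O(1/M)$ we have $Y_t(\tilde k)\le-\lambda|u_t|/3$ whenever $|u_t|\ge M$ and $|t-\tau|\le H$. These statements hold along every sequence of realizations in the conditioning event, so they also hold unconditionally.

Together with Step 1 and \eqref{eq:common}, they show that the posteriors of the twins are uniformly within $o_{\Prob}(1)$, in total variation, of the law proportional to $e^{Y_t(\tilde k)}$. The latter, expressed in the variable $u_t$, converges in law to $\nu_\lambda$. Indeed, its Riemann sums converge on $[-M,M]$, and the tail bound lets $M\to\infty$.

The limit has no atoms. Hence $\Pi(\tau)\to0$, and $\Pi(t\le\tau)$ converges in law to $\nu_\lambda((-\infty,0])$. By (Q5), the unnormalized masses of the two half-lines are $2/\Gamma_-$ and $2/\Gamma_+$, with independent $\mathrm{Gamma}(\lambda)$ variables $\Gamma_\pm$. So the limit is $\Gamma_+/(\Gamma_++\Gamma_-)$, which is $\mathrm{Beta}(\lambda,\lambda)$.
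\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Take $\K^\circ=\{k\}$ in Proposition~\ref{prop:main}. The event $\tau\in C_\alpha$ means that $\Pi(t\le\tau)\ge\alpha/2$ and $\Pi(t<\tau)<1-\alpha/2$, which gives the coverage. The Beta density is proportional to $(x(1-x))^{\lambda-1}$, and $(\alpha/2,1-\alpha/2)$ is an upper level set of $x(1-x)$. By monotonicity of the likelihood ratio, its probability increases strictly with $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tuned}]
Let $\K^\circ$ be the set of contenders. It contains every maximizer of $\Ev$. We verify the hypotheses of Proposition~\ref{prop:main}.

\emph{Contenders have large $A$.} If $A(k)\le\Ev(k_*)$, then Assumption~\ref{as:visible} gives, for large $N$,
\[
\Ev(k_*)-\Ev(k)\ge\Ev(k_*)/2>\big(A(k)+A(k_*)\big)/\log^2N .
\]
So every contender has $A(k)>\Ev(k_*)\ge\Theta$.

\emph{Other kernels are negligible.} If $k$ is not a contender, there is $k'$ such that $\Ev(k')-\Ev(k)>A_+/\log^2N$, where $A_+=A(k)+A(k')\ge\Theta$. When $A(k)\le\Ev(k_*)$, we take $k'=k_*$ for this purpose. By \eqref{eq:attau} and \eqref{eq:global}, with probability tending to one,
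\[
\log\frac{m(k)}{m(k')}\le-\frac{A_+}{\log^2N}+O_\prec(\sqrt{A_+})\le-\frac{\Theta}{2\log^2N}.
\]
Summing over $k$ gives the required bound on the total weight.

\emph{Contenders are calibrated.} The first kernel of a progression has $A\le\|b\|_2^2/N+d(k)/N\le2$, so it is not a contender. For a contender $k$, put $F(u)=\Ev(e^uk)$. The derivatives of $S(e^uk)$ and $V(e^uk)$ lie in $[0,S(e^uk)]$ and $[0,2V(e^uk)]$ respectively. Also, $A(e^uk)\le e^{2|u|}A(k)$. Hence $|F''(u)|\lesssim A(k)$ for $|u|\le1$.

Whenever $e^{\pm\beta}k\in\K$, the definition of a contender gives $F(\pm\beta)-F(0)\lesssim\beta^2A(k)$. Taylor's formula and \eqref{eq:identity} then yield
\[
\pm(S-V)\lesssim\beta A\le\beta(S+V).
\]
The lower neighbor always belongs to $\K$. If the upper one does not, Assumption~\ref{as:grid} gives $S\le(1+o(1))V$ directly. Therefore $S/V\to1$ uniformly over contenders.

Proposition~\ref{prop:main} now gives the limit and the coverage. By tightness, $|C_\alpha|=O_{\Prob}(n/V(\tilde k))$, and $V(\tilde k)\gtrsim\Ev(k_*)$.

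It remains to treat detection. Lemma~\ref{lem:main} also covers $k=0$, so the log Bayes factor is at least $\Ev(k_*)-O_\prec(\bar A(k_*)^{1/2})$. This exceeds $\Theta/2>\eta^{-1/2}$ with probability tending to one. If $g=0$, then $\Ev\le-A/4$ and $G=1$. Thus $\ell_t(k)\le-A/4+O_\prec(\sqrt{A+1})\le O_\prec(1)$, while $\ell_t(0)\prec1$.
\end{proof}

\section{Approximation of the evidence}\label{app:approx}

Assumptions~\ref{as:dim} and~\ref{as:small} are in force, $k$ ranges over $\K\cup\{0\}$, and $d=\eta\sqrt N$. Let $\varrho_t=\sum_ic_i(t)c_i>0$. For $t\ge\tau$, direct calculation gives $\varrho_t^2=\tau(N-t)/(t(N-\tau))$, and the other case is symmetric. Hence
\begin{equation}\label{eq:rho}
1-\varrho_t^2\asymp h,\qquad1-\varrho_t^2=\frac{|t-\tau|}n(1+O(h)).
\end{equation}
We also have $|c_i(t)|\lesssim N^{-1/2}$ and
\begin{equation}\label{eq:contrast}
c_i(t)-c_i=-\operatorname{sign}(t-\tau)\,n^{-1/2}1\{i\in I_t\}+O(hN^{-1/2}).
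\end{equation}
The same expansion holds for $\varrho_tc_i(t)-c_i$. Both differences have squared Euclidean norm $O(h)$.

\begin{lemma}\label{lem:expand}
The term subtracted in the definition of $\ell_t(k)$ can be chosen so that $\ell_t=U_t+R_t$, where
\[
U_t=\Ev-\tfrac12(1-\varrho_t^2)S+\varrho_t\sum_ic_i(t)\eps_iWb(X_i)+\sum_{i<j}c_i(t)c_j(t)\eps_i\eps_jw(X_i,X_j),
\]
and
\[
R_\tau\prec\sqrt{\eta\bar A},\qquad R_t-R_\tau\prec\sqrt\eta\,\big(1+\sqrt{\bar Ah}\big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an exact formula.} Let $\phi(x)=(\sqrt{w_j}\psi_j(x))_j\in\ell_2$, and let $\phi_0$ be the same map for $Nk_0$. Define
\[
\chi_i(t)=\big(N^{-1/2}\phi_0(X_i),\ c_i(t)\phi(X_i)\big)\in\ell_2\oplus\ell_2,\qquad|\chi_i(t)|^2\lesssim d/N .
\]
Let $Z_t$ be the operator into $\mathbb R^N$ with rows $\chi_i(t)$. Let $\bar W$ be the diagonal operator formed from the weights of $Nk_0$ and $k$. The identities for the contrast give $\E Z_t^TZ_t=\bar W$. Put $\Delta_t=Z_t^TZ_t-\bar W$ and $Q_t=(I+\Delta_t)^{-1}$.

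The working covariance is $\Sigma=I+Z_t(I-\bar W)^{-1}Z_t^T$. Therefore
\[
\det\Sigma=\frac{\det(I+\Delta_t)}{\det(I-\bar W)},\qquad y^T\Sigma^{-1}y=\min_\theta\big\{|y-Z_t\theta|^2+\ip{\theta}{(I-\bar W)\theta}\big\}.
\]
Shift $\theta$ by $\theta_0=(\sqrt N\int\phi_0f\,dP,\,0)$. Then $y-Z_t\theta_0=\eps+q$, where $q_i=r(X_i)+c_ib(X_i)$. Moreover,
\[
\E Z_t^Tq=(I-\bar W)\theta_0+m_t,\qquad m_t=\Big(0,\ \varrho_t\int\phi b\,dP\Big),\qquad|m_t|^2=\varrho_t^2S .
\]
Write $z_t=Z_t^T\eps$ and $\zeta_t=Z_t^Tq-\E Z_t^Tq$. Up to a term free of $(t,k)$, the quantity $2\log p(y\mid t,k)$ equals
\[
\ip{z_t+m_t+\zeta_t}{Q_t(z_t+m_t+\zeta_t)}-\log\det(I+\Delta_t)-\sum_j\log(1+\mu_j).
\]
Let $p_i(t)=\ip{\chi_i(t)}{m_t}=\varrho_tc_i(t)Wb(X_i)$, and define
\[
\omega_t=\zeta_t-\Delta_tm_t=\sum_i(1-\E)\big[\chi_i(t)(q_i-p_i(t))\big],\qquad
\Lambda_t=\sum_i(1-\E)\big[2p_i(t)q_i-p_i(t)^2\big].
\]
Since $m_t+\zeta_t=(I+\Delta_t)m_t+\omega_t$, the quadratic form above equals
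\begin{equation}\label{eq:split}
\ip{z_t}{Q_tz_t}+2\ip{z_t}{m_t}+|m_t|^2+\Big\{2\ip{\eps}{Z_tQ_t\omega_t}+\ip{\omega_t}{Q_t\omega_t}+\Lambda_t\Big\}.
\end{equation}

\emph{Step 2: the design.} Apply (Q1) in the space of Hilbert--Schmidt operators. This gives
\begin{equation}\label{eq:design}
\|\Delta_t\|_F\prec\eta,\qquad\|\Delta_t-\Delta_\tau\|_F\prec\eta\sqrt h,\qquad\|Z_t-Z_\tau\|_{\rm op}^2\prec h+\eta\sqrt h\lesssim\sqrt h .
\end{equation}
For the second bound, the summands have norm $O(\eta|c_i(t)-c_i|)$. For the third, use the sum $\sum_i(c_i(t)-c_i)^2\phi(X_i)\phi(X_i)^T$, whose mean has operator norm $O(h)$. In particular, $\|Q_t\|_{\rm op}\le2$ and $\|Z_t\|_{\rm op}^2\le2$ with probability tending to one. The scalar form of (Q1) gives $\tr\Delta_t\prec\eta$ and $\tr(\Delta_t\bar W)\prec\eta$.

\emph{Step 3: the noise.} Conditionally on the design, the mean of $\ip{z_t}{(Q_t-I)z_t}$ is
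\[
\tr\big((Q_t-I)(\bar W+\Delta_t)\big)=-\tr(\Delta_t\bar W)+O(\|\Delta_t\|_F^2)\prec\eta .
\]
By (Q2), its fluctuation is $O_\prec(\eta)$, and so is $\sum_i|\chi_i(t)|^2(\eps_i^2-1)$. Also,
\[
\sum_i|\chi_i(t)|^2-\log\det(I+\Delta_t)=\tr\bar W+O(\|\Delta_t\|_F^2).
\]
The off-diagonal part of $|z_t|^2$ that involves $\phi_0$ is free of $(t,k)$. So, up to such terms,
\[
\ip{z_t}{Q_tz_t}-\log\det(I+\Delta_t)=\tr W+2\sum_{i<j}c_i(t)c_j(t)\eps_i\eps_jw(X_i,X_j)+O_\prec(\eta).
\]
Adding $2\ip{z_t}{m_t}+|m_t|^2-\sum_j\log(1+\mu_j)$ gives $2U_t+O_\prec(\eta)$.

\emph{Step 4: the braces in \eqref{eq:split}.} We have $|q_i|+|p_i(t)|\lesssim\eta$ and $\E q_i^2+\E p_i(t)^2\lesssim N^{-1/2}+\gamma^2$. Note that $d(N^{-1/2}+\gamma^2)\lesssim\eta\sqrt G$. Before centering, the $i$th summand of $\omega_t-\omega_\tau$ is
\[
\big(\chi_i(t)-\chi_i(\tau)\big)\big(q_i-p_i(t)\big)-\chi_i(\tau)\big(\varrho_tc_i(t)-c_i\big)Wb(X_i).
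\]
Its norm is $O(\eta\sqrt{d/N})$, and the second moments sum to $O(\eta\sqrt G\,h)$. Thus (Q1) gives
\[
|\omega_t|^2\prec\eta\sqrt G,\qquad|\omega_t-\omega_\tau|^2\prec\eta\sqrt G\,h+\eta N^{-1/2}.
\]
Combine these bounds with \eqref{eq:design}, the resolvent identity and $G\lesssim N$. We obtain
\begin{align*}
\ip{\omega_\tau}{Q_\tau\omega_\tau}&\prec\eta\sqrt G,&
\ip{\omega_t}{Q_t\omega_t}-\ip{\omega_\tau}{Q_\tau\omega_\tau}&\prec\eta(1+\sqrt{Gh}),\\
|Z_\tau Q_\tau\omega_\tau|^2&\prec\eta\sqrt G,&
|Z_tQ_t\omega_t-Z_\tau Q_\tau\omega_\tau|^2&\prec\eta(1+\sqrt{Gh}).
\end{align*}
The vectors in the second line depend only on the design, so (Q2) bounds their inner products with $\eps$. Finally, $\sum_i\E p_i(\tau)^2\le S$ and $\sum_i\E(p_i(t)-p_i(\tau))^2\lesssim Sh$. Hence (Q1) gives $\Lambda_\tau\prec\eta(1+\sqrt S)$ and $\Lambda_t-\Lambda_\tau\prec\eta(1+\sqrt{Sh})$. Each of these terms obeys the asserted bounds.
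\end{proof}

\begin{lemma}\label{lem:main}
We have
\begin{gather}
\ell_\tau-\Ev\prec\sqrt{\bar A},\qquad\ell_\tau-U^\circ\prec\eta^{1/4}\sqrt{\bar A},\label{eq:attau}\\
\ell_t-\ell_\tau+\tfrac12(1-\varrho_t^2)S\prec1+\sqrt{\bar Ah}\qquad(t\in\T),\label{eq:global}\\
\ell_t-\ell_\tau-Y_t\prec\eta^{1/4}(1+\bar Ah)\qquad(|t-\tau|\le H).\label{eq:local}
\end{gather}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:expand}, it suffices to treat $U_t$. Let $I,I'$ be intervals of indices, of lengths $xN$ and $x'N$. For deterministic coefficients $|a_i|\lesssim N^{-1/2}$ and $|a_{ij}|\lesssim N^{-1}$, we claim that
\begin{equation}\label{eq:tool}
\sum_{i\in I}a_i\eps_iWb(X_i)\prec\sqrt{Ax}+\eta,\qquad
\sum_{i\in I,\,j\in I',\,i\ne j}a_{ij}\eps_i\eps_jw(X_i,X_j)\prec\sqrt{Axx'}+\eta .
\end{equation}
Indeed, (Q1) gives $\sum_{i\in I}a_i^2Wb(X_i)^2\prec Ax+\eta^2$. It also gives $\|M_I\|_F\prec x\sqrt A+\eta\sqrt x$ for $M_I=N^{-1}\sum_{i\in I}\phi(X_i)\phi(X_i)^T$. Therefore
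\[
N^{-2}\sum_{i\in I,\,j\in I'}w(X_i,X_j)^2\le\|M_I\|_F\|M_{I'}\|_F\prec Axx'+\eta^2 ,
\]
and (Q2) proves \eqref{eq:tool}.

Taking all indices gives the first part of \eqref{eq:attau}. Taking $I=I_0$ and $I'$ to be all indices gives the second. Next, \eqref{eq:contrast} and \eqref{eq:tool} show that
\begin{multline*}
U_t-U_\tau+\tfrac12(1-\varrho_t^2)S\\
=-\frac{\operatorname{sign}(t-\tau)}{\sqrt n}\sum_{i\in I_t}\eps_i\Big(Wb(X_i)+\sum_{j\ne i}c_j\eps_jw(X_i,X_j)\Big)+O_\prec(h\sqrt A+\eta).
\end{multline*}
The error collects the extra quadratic term on $I_t\times I_t$ and the terms containing the $O(hN^{-1/2})$ part of \eqref{eq:contrast}. The main term is $O_\prec(\sqrt{Ah}+\eta)$, which proves \eqref{eq:global}.

If $|t-\tau|\le H$, then $h\lesssim\sqrt\eta$. Deleting the indices $j\in I_0$ from the inner sum costs $O_\prec(\eta^{1/4}\sqrt{Ah}+\eta)$. By \eqref{eq:rho}, linearizing the drift costs $O(Ah^2)$. This proves \eqref{eq:local}.
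\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:sigma}]
Up to a term free of $(t,k)$, dividing $y$ by $\hat\sigma$ adds
\[
(\hat\sigma^{-2}-1)\Big[\ell_t+\tfrac12\sum_j\log(1+\mu_j)+\tfrac12\log\det(I+\Delta_t)\Big]
\]
to $\ell_t$. At $t=\tau$ the bracket is $O_\prec(S+d+\sqrt{\bar A})$, and its increment is $O_\prec(1+Sh+\sqrt{\bar Ah})$. Since $\hat\sigma^{-2}-1\prec N^{-1/2}$ and $S\le N\eta^2$, the addition can be absorbed into $R_t$.
\end{proof}

\section{Comparison of kernels}\label{app:compare}

\begin{lemma}\label{lem:compare}
In the setting of Proposition~\ref{prop:main}, the following hold with probability tending to one.
\begin{itemize}
\item[(a)] For all $k\in\K^\circ$, we have $|n\|v_k\|_2^2-V|\le\eta^{1/4}A$ and $\|v_k\|_4^4\le\eta A/n$.
\item[(b)] For all twins $k,k'\in\K^\circ$ and $|t-\tau|\le H$, we have $|Y_t(k)-Y_t(k')|\le o(1)(1+A(k)h)$.
\end{itemize}
\end{lemma}

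\begin{proof}
(a) Let $w^{(2)}$ be the kernel of $W^2$. With sums over indices outside $I_0$,
\[
n\|v_k\|_2^2=\|Wb\|_2^2+2\sum_jc_j\eps_jW^2b(X_j)+\sum_{i,j}c_ic_j\eps_i\eps_jw^{(2)}(X_i,X_j).
\]
The mean is $V+O(\sqrt\eta A)$. The variance is at most a constant times
\[
\|W^2b\|_2^2+\tr W^4+d\|W\|_F^2/N\lesssim A .
\]
Since $|w|\le d$, we also have
\[
\E\|v_k\|_4^4\lesssim\|Wg\|_\infty^2S/n+d^2\|W\|_F^2/n^2\lesssim\eta^2A/n .
\]
By the inequalities of Chebyshev and Markov, the failure probability for one kernel is $O(\sqrt\eta\log N)$. A union bound finishes the proof.

(b) The triangle inequality gives $|V(k)^{1/2}-V(k')^{1/2}|\le\mathcal D^{1/2}$. For twins it follows that $V(k)/V(k')\to1$, and hence $S(k)/S(k')\to1$. The drifts thus differ by $o(Ah)$.

Next, $n\,\E\|v_k-v_{k'}\|_2^2\le\mathcal D\lesssim\eta^{1/4}A$. Apply (Q3) conditionally on $\mathcal F$, on each side of $\tau$, with weights $1+Aj/N$, and take expectations. The probability that the centered walks ever differ by more than $\eta^{1/16}(1+Ah)$ is $O(\eta^{1/8})$. Now take a union bound over pairs.
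\end{proof}

\section{Proof of the sensitivity results}\label{app:sens}

\begin{proof}[Proof of Theorem~\ref{thm:matern}]
We verify Assumptions~\ref{as:dim}--\ref{as:grid} along an arbitrary admissible sequence of parameters, which also gives uniformity. For $k=k_{\rho,J}$, put $\bar w=\min(1,\rho)$ and $R=J\max(1,\rho)^{1/(2\aleph)}$. Stationarity and comparison of sums with integrals give
\begin{equation}\label{eq:matern}
d(k)=\tr W\asymp\bar wR^p,\qquad\|W\|_F^2\asymp\sum_j\big(\log(1+\mu_j)-w_j\big)\asymp\bar w^2R^p .
\end{equation}
Thus $|\K|=O(\log^3N)$, and the last kernel of each progression has $d(k)\asymp\eta\sqrt N$. Assumption~\ref{as:dim} follows.

\emph{Assumption~\ref{as:small}.} Let $s'=\min(s,\aleph)>p/2$. If $J=1$ and $\rho\ge1$, then
\begin{equation}\label{eq:bias}
1-w_j\le\min\big\{1,\ ((1+|j|^2)/R^2)^\aleph\big\}.
\end{equation}
For $Nk_0$ we have $R^p\asymp\eta\sqrt N$. Hence $\|r\|_2\lesssim R^{-s'}=o(N^{-1/4})$ and, by Cauchy--Schwarz, $\|r\|_\infty\lesssim R^{p/2-s'}=o(\eta)$. Splitting the Fourier series of $g$ at frequency $\gamma^{-1/s}$ gives $\sum_j|\hat g_j|\lesssim\gamma^{1-p/(2s)}=o(\eta)$. This sum bounds both $\|g\|_\infty$ and $\|W_kg\|_\infty$. The first two assumptions also hold when $g=0$, which settles the false alarm claim.

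\emph{Assumption~\ref{as:visible}.} Put $E=\|b\|_2^2\asymp N\gamma^2$. Choose a dyadic $J\asymp\gamma^{-1/s}$ such that the frequencies $|j|\le J$ carry at least half of $E$. By \eqref{eq:range}, $J^p\lesssim N^{2/3}$. Choose a grid value $\rho$ within a factor of two of $c\min(1,E/J^p)$, where $c$ is a small constant. The resulting kernel $k_*$ belongs to $\K$, because
\[
d(k_*)\lesssim\min(E,J^p)\lesssim N^{p/(2s+p)}=o(\eta\sqrt N).
\]
We have $S(k_*)\asymp\rho E$ with constants independent of $c$, while $\rho^2J^p\le2c\rho E$. For small $c$, \eqref{eq:matern} therefore gives
\[
\Ev(k_*)\asymp A(k_*)\asymp\min(N\gamma^2,\ N^2\gamma^{4+p/s})\asymp N/L(\gamma).
\]
By \eqref{eq:range}, this is at least a positive power of $N$ and at least a constant times $N\gamma^4$. The assumption follows.

\emph{Assumption~\ref{as:grid}.} Only its last clause needs proof. Let $k$ be the last kernel of a progression. If $E\le\eta^2\sqrt N$, then $S\le\bar wE$ and $V\gtrsim\bar w\eta\sqrt N$, so $S\le V$.

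Otherwise, take $k'\in\K$ with $J=1$ and $R\asymp N^{1/(2s'+p)}$. Then $R^p=o(E)$, and \eqref{eq:bias} gives $E-S(k')\lesssim NR^{-2s'}=o(E)$. Hence $\Ev(k')=(1-o(1))E/2$ and $A(k')\lesssim E$. If $k$ is a contender, then
\[
\frac{S(k)}2-\frac{\|W_k\|_F^2}4\ge\Ev(k)\ge(1-o(1))\frac E2-\frac{\|W_k\|_F^2}{\log^2N}.
\]
So $S(k)\ge(1-o(1))E$. By Cauchy--Schwarz, $V\ge\|Wb\|_2^2\ge S^2/E\ge(1-o(1))S$. Theorem~\ref{thm:tuned} now applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $f=0$ and $k_0=0$. Let $k$ be $\rho$ times the projection kernel onto the $D$ Fourier modes with $|j|\le c_1\gamma_N^{-1/s}$, where $\rho=N\gamma_N^2/D$. Draw $\tau$ uniformly from $\T$, and independently draw $b\sim\mathcal{GP}(0,k)$. With $\K=\{k\}$, $\Pi$ is then the true conditional law of $\tau$ given the data.

Since $D\to\infty$, we have $\|b\|_2^2=(1+O(D^{-1/4}))\rho D$ with probability tending to one. On this event $\gamma_N\le\gamma\le C\gamma_N$. If $c_1$ is small, then $f_1,f_2\in H^s(B)$. Moreover,
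\[
d(k)\lesssim\min(D,N\gamma_N^2)\lesssim N^{p/(2s+p)},\qquad\|W_kg\|_\infty\le\|g\|_\infty\lesssim\sqrt D\,\gamma_N=o(\eta).
\]
With $w=\rho/(1+\rho)$, we have $S=w\|b\|_2^2$ and $V=w^2(D+\|b\|_2^2)$. Thus $S/V\to1$ and $A\asymp V\asymp N/L(\gamma_N)$, which exceeds $\Theta$.

Discard the dates within a small fixed multiple of $N$ from the ends of $\T$, with total prior probability at most $\epsilon/2$. Theorem~\ref{thm:fixed} applies along every sequence of the remaining parameters.

Let $\mathcal Q_x(\nu)$ be the largest mass that $\nu$ gives to a closed interval of length $x$. This functional is bounded and upper semicontinuous in $\nu$. Conditioning on the data and using the portmanteau theorem, we find that every sequence of estimators satisfies, under the prior,
\[
\limsup_N\Prob\{|\hat\tau-\tau|\le cL(\gamma_N)\}\le\epsilon/2+\E\,\mathcal Q_{C'c}(\nu_1).
\]
The last term tends to zero with $c$, because $\nu_1$ has no atoms. The prior is asymptotically supported on the stated class, so the theorem follows.
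\end{proof}

\section{Anti-concentration of the evidence}\label{app:anti}

\begin{lemma}\label{lem:anti}
In the setting of Proposition~\ref{prop:main}, if $k,k'\in\K^\circ$ are not twins, then
\[
\Prob\Big\{|U^\circ(k)-U^\circ(k')|\le\eta^{3/16}\big(A(k)+A(k')\big)^{1/2}\Big\}\lesssim\eta^{1/32}.
\]
\end{lemma}

\begin{proof}
Put $e=(W_k-W_{k'})b$ and $\kappa=w_k-w_{k'}$. Given the design, the difference is a multilinear polynomial of degree two in the errors. Its variance is
\[
\varsigma^2=\sum_ic_i^2e(X_i)^2+\sum_{i<j}c_i^2c_j^2\kappa(X_i,X_j)^2,
\]
with all indices outside $I_0$. We have $\E\varsigma^2\ge(1/2-o(1))\mathcal D$.

Since $|c_ie(X_i)|\lesssim\eta$, the first sum has variance $O(\eta^2\mathcal D)$. In the second sum, only $O(N^3)$ pairs of terms are dependent. As $|\kappa|\le2d$, its variance is $O(d^2\mathcal D/N)=O(\eta^2\mathcal D)$. By \eqref{eq:Arange}, $\mathcal D\ge1$ for large $N$. Chebyshev's inequality gives $\varsigma^2\ge\mathcal D/4$ with probability $1-O(\eta^2)$.

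The sum of the squared coefficients that involve any given $\eps_i$ is $O(\eta^2+d^2/N)=O(\eta^2)$. Because the kernels are not twins, the threshold in the statement is at most $2\eta^{1/16}\varsigma$ on the above event. Thus (Q4) bounds the conditional probability by $C(\eta^{1/32}+\eta^{1/8})$.
\end{proof}

\section{Quoted results}\label{app:quoted}

The constants below depend at most on the sub-Gaussian constant of the errors.

\begin{itemize}
\item[(Q1)] \emph{Bernstein's inequality} \cite{Pinelis}. Let $\xi_i$ be independent centered elements of a separable Hilbert space, with $\|\xi_i\|\le M$. For $u>0$, with probability at least $1-2e^{-u}$,
\[
\Big\|\sum_i\xi_i\Big\|\le C\Big(u\sum_i\E\|\xi_i\|^2\Big)^{1/2}+CMu .
\]

\item[(Q2)] \emph{Sub-Gaussian and Hanson--Wright bounds} \cite{RV}. Fix a vector $v$, a matrix $M$ and $u\ge1$. Each of the bounds $|\ip v\eps|\le Cu|v|$ and $|\eps^TM\eps-\tr M|\le Cu\|M\|_F$ holds with probability at least $1-2e^{-u}$.

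\item[(Q3)] \emph{The H\'ajek--R\'enyi inequality} \cite{HajekRenyi}. For independent centered real $\xi_i$ and nondecreasing weights $a_j>0$,
\[
\Prob\Big\{\max_j|\xi_1+\dots+\xi_j|/a_j\ge x\Big\}\le x^{-2}\sum_j\E\xi_j^2/a_j^2 .
\]

\item[(Q4)] \emph{Anti-concentration.} Let $F$ be a multilinear polynomial of degree at most two with $\operatorname{Var}F(\eps)=1$. Suppose that, for each $i$, the squared coefficients involving $\eps_i$ sum to at most $\iota$. Then
\[
\Prob\{|F(\eps)|\le x\}\le C(x^{1/2}+\iota^{1/16}).
\]
This is the Gaussian bound of \cite{CW} combined with the invariance principle \cite[Theorem 2.1]{MOO}.

\item[(Q5)] \emph{Dufresne's identity} \cite{Dufresne}. For $\lambda>0$, the integral $\int_0^\infty e^{\mathbb B(u)-\lambda u/2}\,du$ has the law of $2/\Gamma$, where $\Gamma$ is Gamma distributed with shape $\lambda$ and unit scale. For its earlier use in the classical change-point limit, see \cite{NK}.
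\end{itemize}

\begin{thebibliography}{99}
\bibitem{Avanesov} V. Avanesov. Nonparametric change point detection in regression. arXiv:1903.02603, 2019.
\bibitem{Bai} J. Bai. Estimation of a change point in multiple regression models. \emph{Rev. Econ. Stat.} 79, 1997.
\bibitem{CW} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Math. Res. Lett.} 8, 2001.
\bibitem{CR} I. Castillo and J. Rousseau. A Bernstein--von Mises theorem for smooth functionals in semiparametric models. \emph{Ann. Statist.} 43, 2015.
\bibitem{Cox} D. D. Cox. An analysis of Bayesian inference for nonparametric regression. \emph{Ann. Statist.} 21, 1993.
\bibitem{Dufresne} D. Dufresne. The distribution of a perpetuity, with applications to risk theory and pension funding. \emph{Scand. Actuar. J.}, 1990.
\bibitem{Dumbgen} L. D\"umbgen. The asymptotic behavior of some nonparametric change-point estimators. \emph{Ann. Statist.} 19, 1991.
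\bibitem{Garnett} R. Garnett, M. Osborne and S. Roberts. Sequential Bayesian prediction in the presence of changepoints. \emph{ICML}, 2009.
\bibitem{GGS} S. Ghosal, J. K. Ghosh and T. Samanta. Approximation of the posterior distribution in a change-point problem. \emph{Ann. Inst. Statist. Math.} 51, 1999.
\bibitem{HajekRenyi} J. H\'ajek and A. R\'enyi. Generalization of an inequality of Kolmogorov. \emph{Acta Math. Acad. Sci. Hungar.} 6, 1955.
\bibitem{HR} R. Hore and A. Ramdas. Changepoint localization via nested exchangeability tests: from point estimates to confidence intervals. arXiv:2611.07399, 2026.
\bibitem{IH} I. A. Ibragimov and R. Z. Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.
\bibitem{IS} Yu. I. Ingster and I. A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer, 2003.
\bibitem{KK} B. Kleijn and B. Knapik. Semiparametric posterior limits under local asymptotic exponentiality. arXiv:1210.6204, 2012.
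\bibitem{MOO} E. Mossel, R. O'Donnell and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.} 171, 2010.
\bibitem{NK} A. Novikov and N. Kordzakhia. Pitman estimators: an asymptotic variance revisited. \emph{Theory Probab. Appl.} 57, 2013.
\bibitem{Pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1994.
\bibitem{RW} C. E. Rasmussen and C. K. I. Williams. \emph{Gaussian Processes for Machine Learning}. MIT Press, 2006.
\bibitem{RV} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18, 2013.
\bibitem{Saatci} Y. Saat\c{c}i, R. Turner and C. E. Rasmussen. Gaussian process change point models. \emph{ICML}, 2010.
\bibitem{Shimizu} K. Shimizu. Asymptotic properties of Bayesian inference in linear regression with a structural break. arXiv:2201.07319, 2022.
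\bibitem{Siegmund} D. Siegmund. Confidence sets in change-point problems. \emph{Int. Stat. Rev.} 56, 1988.
\bibitem{SVZ} B. Szab\'o, A. W. van der Vaart and J. H. van Zanten. Frequentist coverage of adaptive nonparametric Bayesian credible sets. \emph{Ann. Statist.} 43, 2015.
\bibitem{WS} R. Wang and X. Shao. Dating the break in high-dimensional data. \emph{Bernoulli} 29, 2023.
\bibitem{YBP} Y. Yang, A. Bhattacharya and D. Pati. Frequentist coverage and sup-norm convergence rate in Gaussian process regression. arXiv:1708.04753, 2017.
\end{thebibliography}

\end{document}
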